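# A Necessary and Sufficient Condition for Learning Renaming-Closed Classes from Positive Examples under Polynomial-Width Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shvaytser gave a counting condition that a permutation-invariant concept class must satisfy to be learnable from positive-only examples. We prove a converse for distributions of polynomial *width*. These include product distributions and hidden Markov models with polynomially many states, conditioned on any event of inverse polynomial probability. A family closed under renaming of variables is learnable from polynomially many positive examples under these distributions if and only if some clause $y_1\vee\dots\vee y_k$ cannot be obtained from its concepts by substituting literals and constants. The learner does not know the distribution, asks no queries, and needs no bound on the size of the target. With high probability it accepts no negative example. Its running time is unrestricted, but membership queries and a known variable order give polynomial time. The optimal exponent of the width is $2^{\Theta(k)}$, and the converse is false for arbitrary distributions.

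**Keywords.** Concept learning, positive examples, one-sided error, sample complexity, forbidden projections

## 1. Introduction

A system that is trained only on positive examples has no information about the negative examples it will later meet. In the model of [Valiant, 1984] it must therefore reject all of them, while accepting most of the positive examples. It can accept a new object only when the training data leave no doubt about it.

To see how strong this requirement is, suppose that the target is a clause that contains each of 100 variables, negated or not. It has a single negative example. Any vector missing from the training data could be that example, so the system cannot generalize at all.

Positive-only learnability was characterized in terms of the intersections of concepts in [Natarajan, 1987; Shvaytser, 1990; Kivinen, 1995]. There are recent characterizations for proper learning [Ben-David et al., 2026] and for learning with membership queries [Hanneke et al., 2026]. These conditions concern the class as a whole and are often hard to check. For classes in which all variables play the same role, Shvaytser gave a test that involves a single concept. If a concept rejects a nonzero but superpolynomially small fraction of the vectors of some weight, then its permutations are nonlearnable. He noted that, in general, nothing follows when the test finds no obstacle.

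In this paper we show that the test becomes sufficient when it is applied to all substitution instances of the concepts, provided that the sample size may depend polynomially on the *width* of the distribution. Passing the test is equivalent to omitting some clause. Thus, for families closed under renaming of variables, long clauses are the only obstacle to learning in this model.

Width measures the dependence between the first and the last part of an example. Consider a binary image obtained by placing one of several templates at a random position and adding independent noise. Its width is at most the number of templates times the number of positions. The distributions in Shvaytser's lower bound also have polynomial width. Some restriction on the distribution is unavoidable, as we show in Section 4.

The classical positive results rely on a small algebraic description of the target. Examples are bounded-width CNF [Valiant, 1984], integer lattices [Helmbold et al., 1992], and relations over algebras with few subpowers [Idziak et al., 2010]. Those results are distribution-free. Ours is not, but it assumes no such description: the class of all concepts omitting a fixed clause of length at least three has exponential VC dimension. The smoothed model of [Lee et al., 2026] also restricts the distribution. There the learner receives unlabeled examples from a reference distribution and may accept negative examples. Neither is allowed here.

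## 2. Preliminary definitions

A *concept* on $n$ variables is a function $c:\{0,1\}^n\to\{0,1\}$, identified with its set of positive examples. A *family* $\{C_n:n\ge1\}$ specifies a class of concepts for each $n$. We write $[n]=\{1,\dots,n\}$, and $\mathrm{PERM}(f)$ for the class obtained by permuting the variables of $f$.

DEFINITION. A family is *closed under renaming* if $f(x_{i_1},\dots,x_{i_r})\in C_n$ whenever $f\in C_r$ and $i_1,\dots,i_r$ are distinct elements of $[n]$.

Thus variables may be permuted and irrelevant variables may be added, as in [Kearns et al., 1987].

DEFINITION. A *projection* of $f$ is a function of $y_1,\dots,y_r$ obtained by replacing each variable of $f$ by $0$, $1$, some $y_j$, or some $\neg y_j$. The concept $f$ is *$k$-free* if $y_1\vee\dots\vee y_k$ is not a projection of $f$. A family is $k$-free if all its concepts are.

We always take $k\ge2$. Projections of a $k$-free concept are $k$-free, and a $k$-free concept is $(k+1)$-free.

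Let $B_1,\dots,B_k$ be disjoint sets of coordinates, called *blocks*, and let $z,y$ be vectors. For $I\subseteq[k]$, the *hybrid* $z^I$ agrees with $y$ on $\bigcup_{i\in I}B_i$ and with $z$ elsewhere. The projections of $f$ on $k$ variables are exactly the functions $I\mapsto f(z^I)$. Hence $f$ is $k$-free if and only if it obeys the following rule for all $z$, $y$ and all blocks:

$$\text{if } z^I \text{ is positive for every nonempty } I\subseteq[k],\text{ then } z \text{ is positive.}\tag{1}$$

Intersections of $k$-free concepts are therefore $k$-free. In particular, each set $G$ of vectors lies in a smallest $k$-free concept $\mathrm{cl}(G)$.

*Example.* For $k=2$, the rule derives the concatenation $uv$ from $u'v$, $uv'$ and $u'v'$.

This case is the substitutability rule of grammatical inference [Angluin, 1982; Clark & Eyraud, 2007]. The general rule corresponds to the $k$-universal partial operation of [Lagerkvist & Wahlström, 2018], who related it to the definability of clauses in their study of satisfiability algorithms.

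DEFINITION. A distribution $D$ on $\{0,1\}^n$ has *width at most $w$ in the order $x_1,\dots,x_n$* if, for each $t$, there are distributions $\alpha$ on $\{0,1\}^t$ and $\beta$ on $\{0,1\}^{n-t}$ such that

$$D(uv)\le w\,\alpha(u)\,\beta(v)\qquad\text{for all }u,v.$$

It has *width at most $w$* if this holds in some order of the variables.

We use the following properties.

a. Product distributions have width 1.

b. Conditioning on an event of probability $\sigma$ multiplies the width by at most $1/\sigma$.

c. If at each cut $D$ is a mixture $\sum_{i=1}^s\pi_i\,\alpha_i(u)\beta_i(v)$, then its width is at most $s$. (Take $\alpha=\sum\pi_i\alpha_i$ and $\beta=\frac1s\sum\beta_i$.)

By (c), a hidden Markov model with $s$ states has width at most $s$, and the uniform distribution on the vectors of a given weight has width at most $n+1$.

DEFINITION. A family is *learnable relative to width* if there is an algorithm with the following property. Let $c\in C_n$, and let $D$ be a distribution of width at most $w$ on the positive examples of $c$. Given $n,w,\epsilon,\delta$ and $\mathrm{poly}(n,w,1/\epsilon,1/\delta)$ independent examples from $D$, the algorithm outputs a concept $h$ such that, with probability at least $1-\delta$:

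(i) $h$ accepts no negative example of $c$;

(ii) $D(h=0)\le\epsilon$.

The algorithm is *always sound* if (i) holds on every run. As in Shvaytser's lemma, computation is not restricted unless we say so.

### 2.1. Shvaytser's condition

For $g$ on $r$ variables, let $\mathrm{NEG}(g,r,m)$ be the number of its negative examples of weight $m$. A family *passes the counting test* if there is a polynomial $q$ such that, for every projection $g$ of any of its concepts and every $m$,

$$\mathrm{NEG}(g,r,m)=0\qquad\text{or}\qquad \mathrm{NEG}(g,r,m)\ge\binom rm\Big/q(r).$$

This is the necessary condition of [Shvaytser, 1990], applied to all projections.

PROPOSITION. A family passes the counting test if and only if it is $k$-free for some $k$.

*Proof.* If the family is not $k$-free, then $y_1\vee\dots\vee y_k$, regarded as a function of $2k$ variables, is a projection. It rejects exactly one of the $\binom{2k}{k}$ vectors of weight $k$. If this happens for every $k$, the test fails.

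Conversely, let $g$ be $k$-free with a negative example of weight $m$. Given any $y$ of weight $m$, let $z$ be a nearest negative example of that weight. Divide the coordinates where they differ into pairs, each containing a 0 and a 1 of $z$. Flipping any nonempty set of pairs in $z$ gives a vector of weight $m$ nearer to $y$, which is positive. By (1) there are fewer than $k$ pairs. Hence $\binom rm\le(r+1)^{2k}\,\mathrm{NEG}(g,r,m)$. ■

## 3. The learnability lemma

The proposition says that a $k$-free concept cannot reject just a few vectors of a given weight. The following lemma extends this to every distribution of small width. Some exceptional vectors must be excluded, and the essential point is that one exceptional set serves for all concepts.

THE LEARNABILITY LEMMA. For each $k$ there is a constant $b=O(k^52^k)$ with the following property. Let $D$ have width at most $w$, and let $0<\epsilon<1$. There is a set $X\subseteq\{0,1\}^n$ with $D(X)\ge1-\epsilon$ such that every $k$-free concept $g$ that rejects some vector of $X$ satisfies

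$$D(g=0)\ \ge\ \eta:=\left(\frac{\epsilon}{2nw}\right)^{b}.$$

In the language of [Hanneke, 2007], this bounds a one-sided region of disagreement.

We number the variables in an order in which the width is at most $w$. For a list $P$ of vectors, a *splice* of $P$ is obtained by cutting $[n]$ into at most $k^2+k$ intervals and copying each interval from a member of $P\cup\{0^n,1^n\}$. The set $\mathrm{SPL}(P)$ of splices satisfies

$$|\mathrm{SPL}(P)|\le\big(n(|P|+2)\big)^{k^2+k}.\tag{2}$$

We will derive a random example from splices of other examples by repeated use of (1). The difficulty is that a random hybrid need not be positive. Conditioning on its being positive would distort the distribution at every step, and the distortion would accumulate. We therefore choose the hybrids so that the law of each stays below $D$.

The first claim does this for one step. It combines conditionally independent copies, the probabilistic form of the box argument of [Erdős, 1964], with rejection sampling as used in [Harsha et al., 2010].

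CLAIM 1. Partition $[n]$ into $k$ consecutive intervals, possibly empty, which serve as blocks. Let $0<\tau<1$ and put

$$\theta=\frac{\tau}{2^{k+1}(2k+1)},\qquad \lambda=\left(\frac{w^k}{\theta^{2k+1}}\right)^{2^k},\qquad \ell=\left\lceil\frac{2\lambda}{\tau}\right\rceil .$$

There is a randomized procedure, depending on $D$, that receives a vector $z$ and $k\ell$ independent examples from $D$. It either fails or returns a vector $y$, each of whose blocks is copied from one of the examples. If $z$ has law $D$ and is independent of the examples, then the procedure fails with probability at most $\tau$, and

$$\Pr[\text{success and }z^I=v]\le D(v)\qquad\text{for all }I\subseteq[k]\text{ and all }v.$$

*Proof.* We repeatedly use Markov's inequality in the following form. If $V$ has law $\mu$, and $\nu$ is any probability distribution, then

$$\Pr[\nu(V)>\mu(V)/\theta]\le\theta.\tag{3}$$

Let $Z=(Z_1,\dots,Z_k)$ have law $D$. Let $D_i$ be the law of the block $Z_i$, and $D_{\le i}$ the law of the first $i$ blocks. Apply the definition of width at the cut before block $i$, and sum over the later blocks. This gives $D_{\le i}\le w\,\alpha\,\beta'$, where $\beta'$ is a distribution on block $i$. Applying (3) to $\alpha$ and to $\beta'$, we find that

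$$D_{\le i}(Z_1,\dots,Z_i)\le\frac{w}{\theta^2}\,D_{\le i-1}(Z_1,\dots,Z_{i-1})\,D_i(Z_i)$$

except with probability $2\theta$. Therefore $R_0=D(Z)/\prod_iD_i(Z_i)$ exceeds $\lambda_0=(w/\theta^2)^k$ with probability $p_0\le2k\theta$.

Define $Y_1,\dots,Y_k$ in turn. Let $W_i$ consist of $Y_1,\dots,Y_{i-1}$ and all $Z_j$ with $j\ne i$. Given $W_i$, let $Y_i$ be a conditionally independent copy of $Z_i$. Then $(W_i,Y_i)$ has the same law as $(W_i,Z_i)$. If $i=\max I$, it follows that $Z^I$ has the same law as $Z^{I\setminus\{i\}}$. By induction, every hybrid of $Z$ and $Y=(Y_1,\dots,Y_k)$ has law $D$.

Let $R_i$ be the probability mass function of $(Z,Y_1,\dots,Y_i)$ divided by the product of its block marginals. Define $S_i$ in the same way for $W_i$. Conditional independence gives

$$R_i=\frac{R_{i-1}(W_i,Z_i)\,R_{i-1}(W_i,Y_i)}{S_i(W_i)}.$$

The two factors in the numerator have the same law, and $\Pr[S_i<\theta]\le\theta$ by (3). Put $\lambda_i=\lambda_{i-1}^2/\theta$ and $p_i=\Pr[R_i>\lambda_i]$. Then $p_i\le2p_{i-1}+\theta$, so that

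$$p_k+\theta\le2^k(2k+1)\theta=\tau/2,\qquad \lambda_k/\theta=(\lambda_0/\theta)^{2^k}=\lambda.$$

Also $\Pr[R_0<\theta]\le\theta$ by (3). Consequently the ratio

$$\rho(z,y)=\frac{\Pr[Y=y\mid Z=z]}{\prod_iD_i(y_i)}=\frac{R_k}{R_0}$$

exceeds $\lambda$ at $(Z,Y)$ with probability at most $\tau/2$.

For $z$ in the support of $D$, let $s(z)=\Pr[\rho(z,Y)\le\lambda\mid Z=z]$. The procedure fails at once with probability $1-s(z)$. Otherwise it forms $\ell$ independent candidates with law $\prod_iD_i$, taking each block from a separate example. It accepts a candidate $y$ with probability $\rho(z,y)/\lambda$ if $\rho(z,y)\le\lambda$, and rejects it otherwise. It returns the first accepted candidate, and fails if there is none.

Each candidate is accepted with probability $s(z)/\lambda$. An accepted candidate has the law of $Y$ given $Z=z$ and $\rho\le\lambda$. Because of the initial failure, a particular $y$ is returned with probability at most $\Pr[Y=y\mid Z=z]$. This proves the bound on the hybrids. Given $z$, the probability of failure is at most

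$$1-s(z)+s(z)e^{-s(z)\ell/\lambda}\le1-s(z)+\lambda/\ell,$$

whose expectation is at most $\tau$. ■

CLAIM 2. There is a constant $a=O(k^32^k)$ with the following property. Let $0<\tau<1$, let $P$ be a list of $\lceil(2nw/\tau)^a\rceil$ independent examples from $D$, and let $x$ be one more. There is a fixed tree with at most $K=(2n)^{2k^2}$ nodes, and a random labeling of its nodes by vectors that fails with probability at most $\tau$. On success:

1. The root has label $x$. Each internal label follows from the labels of its children by (1), with blocks that partition $[n]$ into intervals.
2. All labels belong to $\mathrm{SPL}(P\cup\{x\})$, and the labels of the leaves belong to $\mathrm{SPL}(P)$.

Moreover, for every node $u$ and vector $v$,

$$\Pr[\text{success and }u\text{ has label }v]\le D(v).\tag{4}$$

*Proof.* Put $T=\lceil k\ln n\rceil$. The tree has depth $2T$, and each internal node has one child for every nonempty $I\subseteq[k]$. It has at most $2^{2kT}\le K$ nodes.

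We first give each node a deterministic *layout*: a partition of $[n]$ into intervals, called *pieces*, each marked old or new. The root has one old piece. At each internal node we choose a partition of $[n]$ into $k$ intervals $B_1,\dots,B_k$. The layout of child $I$ is obtained by cutting the pieces at the ends of these blocks, and then making each nonempty $B_i$ with $i\in I$ a single new piece.

If a node has $L$ old coordinates and $p$ pieces, its blocks are chosen as follows.

- At even depth, each block contains at least $\lfloor L/k\rfloor$ old coordinates. A child has at most $L-\lfloor L/k\rfloor$ old coordinates and at most $p+k-1$ pieces.
- At odd depth, each block is a union of at least $\lfloor p/k\rfloor$ consecutive pieces. Neither $L$ nor $p$ increases. If $p\ge k^2$, a child has at most $p-k+1$ pieces.

By induction there are at most $k^2$ pieces at even depths, and at most $k^2+k-1$ at odd depths. Furthermore,

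$$L-\lfloor L/k\rfloor-(k-1)\le(1-1/k)\big(L-(k-1)\big).$$

Since $(1-1/k)^T\le1/n$, a leaf has at most $k-1$ old coordinates.

Now label the root by $x$. At each labeled internal node, apply Claim 1 to its label and its blocks, with parameter $\tau/K$ and a portion of $P$ reserved for that node. If the procedure succeeds, label the children by the hybrids. The total number of examples needed is $(2nw/\tau)^{O(k^32^k)}$, which determines $a$.

Suppose that a node receives each label $v$ with probability at most $D(v)$. Its reserved examples are independent of everything done at its ancestors. The probabilities in Claim 1 are linear in the law of $z$, with nonnegative coefficients. Hence a failure occurs at this node with probability at most $\tau/K$, and each child again receives each label $v$ with probability at most $D(v)$. Induction gives (4) and the bound on failure.

A label agrees with $x$ on old pieces, and with a single member of $P$ on each new piece. At a leaf, the at most $k-1$ old coordinates can be copied individually from $0^n$ and $1^n$. This proves statement 2. ■

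*Proof of the lemma.* Apply Claim 2 with $\tau=\epsilon/4$, and let $M$ be the bound in (2). Put $\nu(v)=\Pr[v\in\mathrm{SPL}(P)]$, so that $\sum_v\nu(v)\le M$. Call $v$ *typical* if

$$\nu(v)\le\frac{4KM}{\epsilon}\,D(v).$$

The other vectors have total probability at most $\epsilon/(4K)$ under $D$. Let $E$ be the event that the labeling succeeds and all leaves have typical labels. By (4), $\Pr[E]\ge1-\epsilon/2$. Define

$$X=\{v: D(v)>0,\ \Pr[E\mid x=v]\ge1/2\}.$$

Markov's inequality gives $D(X)\ge1-\epsilon$.

Let $g$ be $k$-free and reject $v_0\in X$. Whenever $x=v_0$ and $E$ occurs, rule (1) forces $g$ to reject a leaf. In that case $\mathrm{SPL}(P)$ contains a typical negative example of $g$. Since $P$ is independent of $x$,

$$\frac12\le\sum_{\substack{v\text{ typical}\\ g(v)=0}}\nu(v)\le\frac{4KM}{\epsilon}\,D(g=0).$$

Finally, $8KM/\epsilon\le(2nw/\epsilon)^b$ for a suitable $b=O(k^2a)$. ■

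## 4. Learnable classes

The first two theorems in this section give the sufficient condition and the characterization. The third gives an efficient algorithm with queries, and the fourth gives examples. The last shows that the dependence on width cannot be removed.

THEOREM 1. Every $k$-free family is learnable relative to width. More precisely:

1. The intersection of all concepts of $C_n$ that contain the sample is always sound, and $\lceil(2nw/\epsilon)^b\ln(|C_n|/\delta)\rceil$ examples suffice for it.
2. A single algorithm learns the family of all $k$-free concepts from $(2nw/\epsilon)^{2^{O(k)}}\ln(2/\delta)$ examples.

The bound in part 1 is polynomial whenever the concepts have descriptions of polynomial length, as is assumed in [Shvaytser, 1990].

*Proof.* Let $X$ and $\eta$ be as in the learnability lemma, and let $N$ be the sample size.

1. The target is one of the intersected concepts, which gives soundness. A concept that rejects a vector of $X$ contains the sample with probability at most $e^{-\eta N}$. By a union bound, the intersection contains $X$ with probability at least $1-\delta$.

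2. Apply Claim 2 with $\tau=\eta/4$, and let $M'$ be the resulting bound in (2). Put
$$H=\{\mathrm{cl}(G):G\subseteq\{0,1\}^n,\ |G|\le M'\}.$$
This class depends on neither $D$ nor the variable order, and $\ln|H|\le(n+1)M'$.

   By (4), the labels lie in the support of $D$. Averaging over $P$, there is a subset $G$ of that support, of size at most $M'$, such that $g_0=\mathrm{cl}(G)$ satisfies $D(g_0=0)\le\eta/4$. The target is $k$-free and contains $G$, so it contains $g_0$.

   The algorithm retains each $g\in H$ that rejects at most $\eta N/2$ of the examples, and outputs the intersection of the retained concepts. By Chernoff's bounds, $g_0$ is discarded with probability at most $e^{-\eta N/12}$. Each $g\in H$ that rejects a vector of $X$ is retained with probability at most $e^{-\eta N/8}$. For $N\ge(12/\eta)\ln(2|H|/\delta)$, the output therefore contains $X$ and is contained in $g_0$, with probability at least $1-\delta$. ■

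Our lower bounds use a standard observation (compare [Kivinen, 1995; Hanneke et al., 2026]). A *star* of size $t\ge2$ consists of concepts $c_1,\dots,c_t$ and vectors $v_1,\dots,v_t$ such that $c_i(v_j)=0$ exactly when $i=j$. Let $U$ be uniform on these vectors, and let $U_i$ be $U$ conditioned on avoiding $v_i$. The width of $U_i$ is at most twice that of $U$.

OBSERVATION. An algorithm that succeeds on all pairs $(c_i,U_i)$ with $\epsilon=\delta=1/8$ uses more than $t/8$ examples. If each $c_i$ rejects only $v_i$, the same bound holds for examples and membership queries together.

*Proof.* Suppose that $t/8$ suffice. Run the algorithm on examples from $U$, answering 1 to all queries. On average over $i$, the vector $v_i$ is drawn or queried with probability at most $1/8$. Any other run is at least as likely under $(c_i,U_i)$. Hence the expected number of indices $i$ for which the output satisfies (i) and (ii) is at least $3t/4$. But an output that is correct for $i$ rejects $v_i$ and at most $(t-1)/8$ other vectors of the star. It is therefore correct for at most $1+(t-1)/8<3t/4$ indices. ■

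THEOREM 2. Let $\{C_n\}$ be closed under renaming. The following conditions are equivalent:

1. The family is learnable relative to width.
2. The family is learnable from polynomially many positive examples under distributions of width at most 6.
3. The family passes the counting test.
4. The family is $k$-free for some $k$.

The same equivalence holds for $\{\mathrm{PERM}(f_n)\}$ if $f_n$ depends on at most $n^{1-\gamma}$ of its $n$ variables, for a fixed $\gamma>0$.

*Proof.* Conditions 3 and 4 are equivalent by the proposition. Theorem 1 shows that 4 implies 1, and 1 clearly implies 2.

Suppose that $\mathrm{PERM}(f)\subseteq C_n$, where $f$ has $r$ relevant variables and is not $k$-free. Then there are a negative example $z$ and disjoint blocks $B_1,\dots,B_k$ of relevant variables, such that flipping any nonempty set of blocks makes $z$ positive. Put $d=\lfloor n/r\rfloor$, and assume $d\ge2$. Among the $n$ coordinates, lay out $d$ consecutive copies of $B_1$, then $d$ copies of $B_2$, and so on. Follow them by one copy of the remaining relevant variables.

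For $j\in[d]^k$, let $c_j\in\mathrm{PERM}(f)$ read copy $j_i$ of $B_i$, for each $i$, and the remaining relevant variables. Let $v_j$ have the values of $z$ on the coordinates read by $c_j$, the flipped values on all other copies, and 0 elsewhere. Then $c_j(v_{j'})=0$ exactly when $j=j'$, so we have a star of size $d^k$.

Under $U$ the indices $j_1,\dots,j_k$ are independent, and a cut divides the copies of at most one block $B_i$. Condition on whether copy $j_i$ lies before the cut, across it, or after it. In each case the two sides are independent. By property (c), $U$ has width at most 3. The observation shows that more than $\lfloor n/r\rfloor^k/8$ examples are needed at width 6.

Now let condition 4 fail. For a family closed under renaming, we can fix such an $f$ for each $k$ and let $n$ grow. For $\{\mathrm{PERM}(f_n)\}$, each $k$ occurs for infinitely many $n$, and $n/r\ge n^\gamma$. In both cases no polynomial suffices. ■

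Valiant's original model also allows membership queries. With them, the derivation in Claim 2 can be found efficiently.

THEOREM 3. Fix $k$. There is an always sound algorithm that learns every $k$-free concept from positive examples and nonadaptive membership queries, under every distribution of width at most $w$ in a given variable order. Both the algorithm and its output run in time $\mathrm{poly}(n,w,1/\epsilon,1/\delta)$.

In contrast, a family that is closed under projections and is not $k$-free for any $k$ requires more than $2^n/8$ examples and queries, already at width 2.

*Proof.* Draw $P$ as in Claim 2 with $\tau=\epsilon\delta$, and query every vector in $\mathrm{SPL}(P)$. The output $h$ evaluates an input $x$ as follows. It marks the positive members of $\mathrm{SPL}(P)$. It then repeatedly marks any $z\in\mathrm{SPL}(P\cup\{x\})$ that follows from marked vectors by (1), with blocks that partition $[n]$ into intervals. It accepts if $x$ becomes marked.

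To test $z$, it is enough to try every marked vector as $y=z^{[k]}$, together with each of at most $(n+1)^k$ partitions. By (2), the total time is polynomial. Rule (1) ensures that only positive vectors are marked.

If the labeling of Claim 2 succeeds, its leaves are positive by (4), so all its labels become marked. Thus the expectation of $D(h=0)$ is at most $\epsilon\delta$, and Markov's inequality applies.

In the second statement, $C_n$ contains all $2^n$ clauses of length $n$. Apply the observation to the star that they form. ■

THEOREM 4. The following families are $k$-free for some $k$, and so Theorems 1 and 3 apply to them.

1. Solution sets of arbitrary systems of polynomial equations of bounded degree, with coefficients in arbitrary abelian groups. These include bounded-width CNF.
2. Arbitrary functions of a sum $\sum_i a_ix_i$ in an abelian group of bounded order.
3. Arbitrary conjunctions, and disjunctions of a bounded number, of concepts from a $k$-free family.

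*Proof.*

1. Take $k$ larger than the degree. Each monomial avoids one of the $k$ blocks, so each polynomial $Q$ of the system satisfies $\sum_I(-1)^{|I|}Q(z^I)=0$. This gives (1). (The polynomial case appears in [Lagerkvist & Wahlström, 2018].)

2. Take $k$ at least the order of the group. Two of the $k+1$ hybrids $z^{\{1,\dots,i\}}$, $0\le i\le k$, have the same sum. The blocks on which their index sets differ form a nonempty $I$ such that $z^I$ has the same sum as $z$.

3. Conjunctions were treated in Section 2. For disjunctions we use the finite unions theorem [Graham et al., 1990]. It states that for all $k,s$ there is a $k'$ such that every $s$-coloring of the nonempty subsets of $[k']$ admits $k$ disjoint nonempty sets whose nonempty unions all have one color. Suppose that $f_1\vee\dots\vee f_s$ violates (1) with $k'$ blocks. Color each nonempty $I$ by an index $j$ with $f_j(z^I)=1$. The theorem then gives $k$ blocks on which a single $f_j$ violates (1). ■

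In particular, the concepts

$$\sum_{i\in A}x_i\not\equiv0\pmod 6\tag{5}$$

are learnable relative to width. They are not learnable under arbitrary distributions. Indeed, [Grolmusz, 2000] constructs superpolynomially many subsets of $[n]$ whose sizes are divisible by 6 and whose pairwise intersections have sizes not divisible by 6, and these give a star. Thus the distribution-free version of Theorem 2 is false. The next theorem gives a quantitative form of this failure.

THEOREM 5. Let $k\ge3$ and $\kappa=(2^{k-1}-1)/\log_2k$. There is a $k$-free family, closed under renaming and with $\ln|C_n|=O(n\log n)$, that cannot be learned with $\epsilon=\delta=1/8$ from $\mathrm{poly}(n)\cdot w^{e}$ examples for any $e<\kappa-1$.

*Proof.* Consider substitutions of constants and literals of $y_1,\dots,y_{k-1}$ for the $n$ coordinates, in which every $y_i$ occurs. Each defines a *box* of $2^{k-1}$ distinct vectors, and there are at most $(2k)^n$ boxes. A set containing no box is $k$-free, as one sees by setting $y_k=1$ in a clause projection.

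Choose each vector independently with probability $p=(2k^n)^{-1/(2^{k-1}-1)}$. The expected number of chosen vectors is $p2^n$, and the expected number of chosen boxes is at most $p2^n/2$. Deleting a vector from each box, we obtain a set $V_n$ with no box and with $|V_n|\ge p2^{n-1}$.

Let the family consist of all renamings of the concepts $V_r\setminus\{v\}$, for $r\ge1$ and $v\in V_r$. It is $k$-free, and $|C_n|\le n\,2^n\,n!$. For large $n$, the concepts $V_n\setminus\{v\}$ form a star whose distributions have width at most $w=4/p=\Theta(2^{n/\kappa})$. The observation gives a lower bound of $|V_n|/8=\Omega(w^{\kappa-1})$. Since $w$ is exponential in $n$, the theorem follows. ■

Together with part 1 of Theorem 1, this places the optimal exponent of $w$ at $2^{k\pm O(\log k)}$ for families of polynomial description length. Every subset of $V_n$ is $k$-free, which also proves the statement about VC dimension in the introduction.

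## 5. Concluding remarks

Theorem 2 can be read as follows:

> Suppose that variables may be freely renamed and that the examples come from a source of polynomial width. Then polynomially many positive examples suffice for safe generalization, unless the concepts can express arbitrarily long clauses.

The condition is checked on individual concepts, and no counting of intersections is needed. Its sufficiency does not use symmetry. Its necessity does need room to rename variables. For instance, $\mathrm{PERM}(x_1\vee\dots\vee x_n)$ has only one member and is trivially learnable.

Without queries, our results bound only the number of examples. We do not expect a general efficient algorithm in that setting. One of the candidate weak pseudorandom functions of [Boneh et al., 2018] is a function of a subset sum modulo 6, and is therefore 6-free.

We have not characterized the renaming-closed families that are learnable under arbitrary distributions. Example (5) shows that such a characterization must involve obstacles other than clauses. By Theorem 1, those obstacles can force superpolynomial sample size only under distributions of superpolynomial width.
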